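# The Price of Short Prompts: Shapley Values and Example Selection for Leave-One-Out Stable Learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Shapley value of an in-context example is defined through prompts of every size up to the number $n$ of candidates, but often only prompts of at most $k\ll n$ examples can be evaluated. We determine the cost of this cap when the utility is the aggregate accuracy of a black-box learner on $m$ validation records. Our assumption is that, for every record and every prompt, at most $d$ examples change the outcome when removed individually. No concavity or monotonicity is needed. We prove that prompts of size $O(d\log m)$ determine the utility of all prompts, and that this order is optimal. For $Cd\log m\le k\le n/2$, estimating the Shapley values to $\ell_1$ error $1/(5\sqrt m)$ takes $(n/k)^{\Theta(d\log m)}$ evaluations, up to a factor polynomial in $n$. For large $n$, selecting an optimal prompt takes $n^{\Theta(\min\{k,\,d\log m\})}$ exact evaluations. For population accuracy, fixed $d$ and small constant error, the required cap is instead $n^{1-\Theta(1/d)}$. The upper bounds follow from a new inequality: the order-$j$ interactions of such a learner, at any prompt, have total magnitude at most $(24d)^j$.**

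***Index Terms*—In-context example selection, Shapley value, query complexity, sensitivity of Boolean functions**

## I. Introduction

In-context learning guides a language model with a few labeled examples. The quality of a set $S$ of examples is measured by a utility $U(S)$, usually validation accuracy. The Shapley value [2] turns this utility into one score per example.

**Valuation under a size cap.** The Shapley value averages over coalitions of all sizes, and most of these do not fit in a prompt. Liang et al. [1] therefore introduce the *constrained Shapley value* (CSV), which discards all terms involving more than $k$ examples, and they select examples by this score. They leave the quality of such selections for non-concave utilities open. Two basic questions underlie their approach. How much is lost by evaluating only short prompts? And how many evaluations does a guaranteed selection need when the utility is not concave?

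**Stable learners.** For an arbitrary utility, short prompts say nothing about long ones, so some assumption is needed. Call an example *pivotal* for a validation record if removing it from the prompt changes whether the record is answered correctly. We assume that no record has more than $d$ pivotal examples in any prompt. This covers nearest-neighbor classifiers, stable compression schemes, and deterministic models that read the prompt through $d$ adaptive retrievals. Examples may help, mislead or complement one another. We do not claim that a model attending softly to its whole prompt satisfies the assumption.

**Limitations of existing results.** An accuracy on $m$ such records has up to $dm$ pivotal examples. Applied to it, the arguments of Gopalan et al. [3] need prompts of size about $dm$ and $(n/k)^{O(dm)}$ evaluations. Approximate inclusion–exclusion [4]–[6] handles arbitrarily many records, but only for unions and other symmetric predicates.

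**Example 1:** *Fix seven disjoint groups of three examples, and create one record for each subset $I$ of the groups. If $|I|$ is odd, the record is answered correctly exactly when the prompt contains a whole group from $I$. If $|I|$ is even, it is answered correctly exactly when the prompt contains no such group. Here $d=3$ and $m=128$. The accuracy is $65/128$ if all 21 examples are present and $64/128$ otherwise. Every CSV with $k\le20$ is zero, although these 21 examples have positive Shapley values.*

**Challenges.** Example 1 shows that records can cancel in the aggregate. We must show that no cancellation lasts much longer. The assumption concerns single deletions only, and it does not bound the degree of the utility: the rule "the prompt is nonempty" has $d=1$ and degree $n$.

**Contributions.** Under the stability assumption we prove the following.

(i) A bound on single deletions controls interactions of every order (Theorem 1).

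(ii) The cap needed for valuation with $m$ records is $\Theta(d\log m)$. Above this cap, and for $k\le n/2$, the budget for error $1/(5\sqrt m)$ is $(n/k)^{\Theta(d\log m)}$ up to a polynomial in $n$ (Theorem 2). The algorithm needs one noisy bit per evaluation. The lower bound holds for adaptive algorithms with exact evaluations.

(iii) For large $n$, optimal selection takes $n^{\Theta(\min\{k,\,d\log m\})}$ exact evaluations when computation is unrestricted (Theorem 3).

(iv) For population accuracy and fixed $d$, the cap needed for small constant error is $n^{1-\Theta(1/d)}$ (Theorem 4).

These are complexity results. The constants are large and we have not optimized them.

## II. Preliminaries

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $D$, $n$ | The candidate examples and their number |
| $k$ | The largest prompt that may be evaluated |
| $m$ | The number of validation records |
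| $d$ | The bound on pivotal examples, $d\ge1$ |
| $u$, $U$ | The outcome on one record, and the utility |
| $B$ | The budget, in evaluations |
| $c$, $C$ | Positive absolute constants |

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

**Definition 1.** *(Stability): For a function $u$ on the subsets of a finite set, let*
$$\mathrm{Piv}_u(S)=\{i\in S: u(S-i)\ne u(S)\}.$$
*The function is $d$-stable if $|\mathrm{Piv}_u(S)|\le d$ for every $S$.*

Any number of examples may change the outcome when *added*.

**Definition 2.** *(Stable Utilities): The class $\mathcal U(d,m)$ consists of the averages $U=\frac1m\sum_{v=1}^m u_v$ of $d$-stable functions $u_v:2^D\to\{0,1\}$. The class $\mathcal U(d,\infty)$ consists of all convex combinations of such functions.*

The second class models population accuracy. It also models randomized learners that are stable for each fixed seed. The following outcomes are $d$-stable.

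- *Retrieval.* A deterministic model makes $d$ calls. Each returns the first example of $S$ in an order that depends on the question and the earlier results. Only returned examples can be pivotal. This includes $d$-nearest-neighbor classification.
- *Stable compression schemes of size $d$* [7]. Only examples in the compression set can be pivotal.
- *Support rules.* The rule "$S$ contains a member of $\mathcal H$", where $\mathcal H$ is a family of sets of size at most $d$, and its negation. A pivotal example must lie in every member of $\mathcal H$ that $S$ contains, and there must be such a member.

### A. Problem Statement

The Shapley value of $i\in D$ is
$$SV(i)=\mathbb E\,[U(P_i+i)-U(P_i)],\tag{1}$$
where $P_i$ is the set of predecessors of $i$ in a uniformly random ordering of $D$. It satisfies $\sum_iSV(i)=U(D)-U(\emptyset)$.

An *exact evaluation* of $S$ returns $U(S)$. A *noisy evaluation* returns an independent random number in $[0,1]$ with mean $U(S)$, such as the outcome on an unidentified random record. Algorithms know $d$ and $m$, may be adaptive and randomized, and make at most $B$ evaluations. They must succeed with probability at least $2/3$ on every utility in the class. Throughout, $0<\epsilon\le1/2$.

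**Problem 1.** ***(Valuation)**: Evaluating only sets of size at most $k$, output $\widehat{SV}$ with $\|\widehat{SV}-SV\|_1\le\epsilon$.*

**Problem 2.** ***(Selection)**: Evaluating only sets of size at most $k$, output a set of size at most $k$ whose utility is within $\epsilon$ of $\max_{|S|\le k}U(S)$.*

Problem 2 is the selection problem of [1], with the budget counted in evaluations.

### B. Main Results

For $X\subseteq S$, the *interaction of $X$ at $S$* is
$$\Delta_XU(S)=\sum_{R\subseteq X}(-1)^{|X\setminus R|}\,U(S\setminus R).$$
Möbius inversion gives, for $R\subseteq S$,
$$U(S\setminus R)=\sum_{X\subseteq R}\Delta_XU(S).\tag{2}$$

**Theorem 1.** *(Interaction Bound): For every $U\in\mathcal U(d,\infty)$, every $S\subseteq D$ and every $j\ge0$,*
$$\sum_{X\subseteq S,\ |X|=j}|\Delta_XU(S)|\le(24d)^j.$$

The base is optimal up to the constant. If $S$ is a union of $j$ disjoint $d$-sets and $U$ is their support rule, the sum equals $d^j$.

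**Theorem 2.** *(Valuation with $m$ Records): Consider Problem 1 on $\mathcal U(d,m)$.*

*(a) The values of $U$ on sets of size at most $48d\lceil\log_22m\rceil$ determine $U$ on all sets.*

*(b) If $768d\lceil\log_22m\rceil\le k\le n/2$, then $\mathrm{poly}(n/\epsilon)\cdot(n/k)^{O(d\log2m)}$ noisy evaluations suffice. The running time has the same form.*

*(c) Let $m\ge4$, $\epsilon\le1/(5\sqrt m)$ and $s=d\lfloor\frac12\log_2m\rfloor\le n$. If $k<s$, no budget suffices. Otherwise, at least $\frac13(n/k)^s$ exact evaluations are needed.*

*(d) Let $m\ge C$, $\epsilon\le1/500$, $n\ge64d\log_2^2m$ and $s=d\lfloor c\log m/\log\log m\rfloor$. If $k<s$, no budget suffices. Otherwise, at least $\frac1{3m}(n/k)^s$ exact evaluations are needed.*

Part (d) shows that the dependence on $m$ largely persists at constant error.

**Theorem 3.** *(Selection): Consider Problem 2 on $\mathcal U(d,m)$ with $m\ge4$ and $1\le k\le n$. Let $\kappa=\min\{k,d\log_2m\}$.*

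*(a) An exactly optimal set is determined by $n^{O(\kappa)}$ non-adaptive exact evaluations.*

*(b) For $\epsilon\le1/(5\sqrt m)$, at least $\frac23\binom ns-1$ exact evaluations are needed, where $s=\min\{k,d\lfloor\frac12\log_2m\rfloor\}$. This holds even if sets of every size may be evaluated.*

*The budget for such $\epsilon$ is therefore $n^{\Theta(\kappa)}$ when $n\ge\max\{\kappa^2,C\}$.*

**Theorem 4.** *(Valuation with Population Accuracy): Consider Problem 1 on $\mathcal U(d,\infty)$.*

*(a) If $(n/k)^{Cd}\log(n/\epsilon)\le k\le n/2$, then $(n/\epsilon)^{(n/k)^{Cd}}$ noisy evaluations suffice.*

*(b) Let $\epsilon\le1/500$ and $n\ge d$. If $2\le k\le n^{d/(d+1)}$, no budget suffices. If $n^{d/(d+1)}<k\le n/16$, at least $\frac13\exp(\lfloor n/(8k)\rfloor^d)$ exact evaluations are needed.*

*In particular, for fixed $d$, fixed $\epsilon\le1/500$ and large $n$, the smallest sufficient cap lies between $n^{1-1/(d+1)}$ and $n^{1-c/d}$.*

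### C. Basic Solution Steps

**Step 1.** We count the groups of examples whose joint removal changes an outcome. This gives Theorem 1.

**Step 2.** By Theorem 1, the mean utility after $r$ random deletions is close to a low-degree polynomial in $r$. Extrapolating to $r=0$ estimates the utility of a prompt from prompts that are shorter by a fraction $\Omega(1/d)$.

**Step 3.** We recurse until the prompts fit under the cap. With $m$ records, rounding to a multiple of $1/m$ removes the error at each level.

## III. Recovery from Short Prompts

### A. Bounding the Interactions

We first show that a stable function tends to survive random deletions.

**Proposition 1.** *(Persistence): Let $F$ be an $h$-stable function, with any range, on the subsets of a finite set $G$. Let $R$ contain each element of $G$ independently with probability $w<1$. Then $\Pr[F(G\setminus R)=F(G)]\ge(1-w)^h$.*

*Proof.* Delete each element at an independent exponential time of rate 1. Let $p_G(t)$ be the probability that $F$ does not change up to time $t$. We show $p_G(t)\ge e^{-ht}$ by induction on $g=|G|$.

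If $g\le h$, no element is deleted with probability $e^{-gt}\ge e^{-ht}$. Otherwise at least $g-h$ elements are not pivotal. Conditioning on the first deletion gives
$$p_G(t)\ge e^{-gt}+(g-h)\int_0^te^{-gx}e^{-h(t-x)}\,dx=e^{-ht}.$$
Now take $e^{-t}=1-w$. □

Fix a $d$-stable $u:2^D\to\{0,1\}$. Call a nonempty $A\subseteq S$ *critical in $S$* if
$$u\big((S\setminus A)+i\big)\ne u(S\setminus A)\qquad\text{for every }i\in A.$$
Let $N_j$ be the maximum, over $S$, of the number of critical sets of size $j$ in $S$. Criticality involves only $j+1$ values of $u$, so it is likely to survive sparse deletions.

**Proposition 2.** *(Few Critical Sets): $N_j\le(6d)^j$ for all $j\ge1$.*

*Proof.* A critical singleton is a pivotal element, so $N_1\le d$. Let $j\ge2$ and fix $S$. Put
$$h=jd+d-1,\qquad w=\frac1{h+j},$$
and note that $h+j\le2dj$. Let $R$ contain each element of $S$ independently with probability $w$.

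Consider a critical set $A$ of size $j$ and an element $l\in A$. Write $A'=A-l$ and $G=S\setminus A$. The element $l$ is pivotal in $S\setminus A'=G+l$. Let $P\subseteq G$ be the set of the other pivotal elements there, so $|P|\le d-1$. For $Y\subseteq G$ define
$$F(Y)=\Big(u(Y),\ \big(u(Y+i)\big)_{i\in A'},\ Y\cap P\Big).$$
An element pivotal for $F$ is pivotal for one of these $j$ values of $u$, or lies in $P$. Hence $F$ is $h$-stable.

Let $E(A,l)$ be the event that $R\cap A=\{l\}$ and $F(G\setminus R)=F(G)$. The two conditions are independent, so Proposition 1 gives
$$\Pr[E(A,l)]\ge w(1-w)^{j-1+h}\ge\frac1{e(h+j)}\ge\frac1{2edj}.$$
This event has two consequences.

1. The set $A'$ is critical in $S\setminus R$. Indeed, $(S\setminus R)\setminus A'=G\setminus R$, and the relevant values of $u$ are unchanged.
2. We have $R\cap\mathrm{Piv}_u(S\setminus A')=\{l\}$, because $R$ avoids $P$. Thus $R$ and $A'$ determine $l$, and hence $A$.

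For each outcome of $R$, the pairs $(A,l)$ whose event occurs therefore map injectively to the critical sets of size $j-1$ in $S\setminus R$. At most $N_{j-1}$ of the events can occur together. Taking expectations and maximizing over $S$ gives
$$\frac{jN_j}{2edj}\le N_{j-1}.$$
Since $2e<6$, the claim follows. □

*Proof of Theorem 1.* By convexity it suffices to treat one $d$-stable Boolean function $u$. Let $M_j$ be the maximum over $S$ of the sum in the theorem. Then $M_0\le1$.

Suppose that $|X|=j\ge1$ and $\Delta_Xu(S)\ne0$. The map $R\mapsto u(S\setminus R)$ is then not constant on the subsets of $X$. Choose an inclusion-minimal $A\subseteq X$ with $u(S\setminus A)\ne u(S)$. By minimality, $A$ is critical in $S$. Splitting the definition of the interaction gives
$$\Delta_Xu(S)=\sum_{R\subseteq A}(-1)^{|A\setminus R|}\,\Delta_{X\setminus A}u(S\setminus R).$$
Take absolute values and sum over $A$, $R$ and $X\setminus A$. By Proposition 2,
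$$M_j\le\sum_{a=1}^jN_a\,2^a\,M_{j-a}\le\sum_{a=1}^j(12d)^aM_{j-a}.$$
Induction gives $M_j\le(24d)^j\sum_{a\ge1}2^{-a}=(24d)^j$. □

*Proof of Theorem 2(a).* Let $U\ne U'$ belong to $\mathcal U(d,m)$. The function $F=m(U-U')$ is integer valued. Let $S$ be a smallest set with $F(S)\ne0$. Then $|\Delta_XF(S)|=|F(S)|\ge1$ for every $X\subseteq S$.

Put $j=\lceil\log_22m\rceil$. If $|S|\ge j$, Theorem 1 gives
$$(|S|/j)^j\le\binom{|S|}j\le2m(24d)^j\le(48d)^j.$$
In all cases $|S|\le48dj$, so $U$ and $U'$ differ on a set of at most that size. □

*Proof of Theorem 3(a).* Evaluate every set of size at most $\min\{k,48d\lceil\log_22m\rceil\}$. These values either include all feasible sets or, by Theorem 2(a), determine $U$. □

### B. One Extrapolation Step

For an integer $J\ge1$ and $0\le t<J$, define
$$\lambda_t=\prod_{\substack{0\le t'<J\\t'\ne t}}\frac{J+t'}{t'-t}=(-1)^t\frac J{J+t}\binom{2J-1}J\binom{J-1}t.$$
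These are the Lagrange weights for extrapolating to $0$ from the nodes $J,\dots,2J-1$, or from any rescaling of these nodes. Their total magnitude satisfies
$$\Lambda=\sum_t|\lambda_t|\le\binom{2J-1}J2^{J-1}\le8^{J-1}.$$

For $|S|\ge768dJ$, the procedure $\mathrm{Draw}(S,J)$ works as follows. It sets $h=\lfloor|S|/(768dJ)\rfloor$ and picks $t$ with probability $|\lambda_t|/\Lambda$. It deletes a uniformly random subset of size $(J+t)h$ from $S$. It returns the remaining set $Y$ and the weight $Z=(-1)^t\Lambda$.

**Proposition 3.** *(Extrapolation Quality): Let $U\in\mathcal U(d,\infty)$ and $|S|\ge768dJ$. The output of $\mathrm{Draw}(S,J)$ satisfies*
$$|Y|\le\Big(1-\frac1{1536d}\Big)|S|,\qquad|Z|\le8^{J-1},\qquad\big|\mathbb E[Z\,U(Y)]-U(S)\big|\le\tfrac2{15}\,2^{-J}.$$

*Proof.* Let $N=|S|$. Each deletion size $r_t=(J+t)h$ lies between $N/(1536d)$ and $N/(384d)$. This gives the first bound, and the second is the bound on $\Lambda$.

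Let $g(r)$ be the mean of $U(S\setminus R)$ over the sets $R\subseteq S$ of size $r$. Averaging (2) gives
$$g(r)=\sum_{j=0}^Na_j\frac{\binom rj}{\binom Nj},\qquad a_j=\sum_{X\subseteq S,\ |X|=j}\Delta_XU(S).$$
Let $p(r)$ be the sum of the terms with $j<J$. It is a polynomial of degree less than $J$, so $\sum_t\lambda_tp(r_t)=p(0)=U(S)$.

We have $\binom rj/\binom Nj\le(r/N)^j$, and Theorem 1 gives $|a_j|\le(24d)^j$. Hence
$$|g(r_t)-p(r_t)|\le\sum_{j\ge J}16^{-j}=\tfrac{16}{15}\,16^{-J}.$$
Finally, $\mathbb E[Z\,U(Y)]=\sum_t\lambda_tg(r_t)$. Its distance from $U(S)$ is at most $8^{J-1}\cdot\frac{16}{15}16^{-J}=\frac2{15}2^{-J}$. □

### C. The Extrapolate-and-Round Algorithm

For $U\in\mathcal U(d,m)$, set
$$J=\lceil\log_22m\rceil,\qquad W=8^{J-1},\qquad\delta=\frac1{8mW},\qquad M=\lceil32m^2W^2\ln(2/\delta)\rceil.$$
Since $W\le(2m)^3$, we have $M=(2m)^{O(1)}$.

**Algorithm 1** Extrapolate and Round, $\mathrm{ER}(S)$

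Input: A set $S\subseteq D$ of any size, and a cap $k\ge768dJ$
Output: An estimate of $U(S)$

1. **for** $a=1$ to $M$, independently, **do**
2. &emsp;**if** $|S|\le k$ **then** $x_a\leftarrow$ a noisy evaluation of $S$;
3. &emsp;**else** $(Y,Z)\leftarrow\mathrm{Draw}(S,J)$; $x_a\leftarrow Z\cdot\mathrm{ER}(Y)$;
4. **end for**
5. **return** the point of $\{0,\frac1m,\dots,1\}$ nearest to $\frac1M\sum_ax_a$;

**Proposition 4.** *(Exact Recovery): Algorithm 1 returns $U(S)$ with probability at least $1-\delta$. For $k\le n$, it makes at most $M^{\ell+1}$ evaluations, where $\ell=\lceil1536d\ln(n/k)\rceil$.*

*Proof.* We use induction on $|S|$. The variables $x_a$ are independent and lie in $[-W,W]$. If $|S|\le k$, their mean is $U(S)$.

Otherwise, each recursive call returns a number in $[0,1]$ that equals $U(Y)$ with probability at least $1-\delta$. By Proposition 3,
$$|\mathbb Ex_a-U(S)|\le\frac1{15m}+W\delta<\frac1{4m}.$$
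In both cases, Hoeffding's inequality puts the average within $1/(4m)$ of its mean, except with probability $2e^{-M/(32m^2W^2)}\le\delta$. The total error is then below $1/(2m)$, so rounding returns $U(S)$.

Each level multiplies the size of the set by at most $e^{-1/(1536d)}$. The recursion therefore has depth at most $\ell$. □

*Proof of Theorem 2(b).* For $k\le n/2$ we have $M^{\ell+1}=(n/k)^{O(d\log2m)}$. Estimate each expectation in (1) from $O(n^2\epsilon^{-2}\log n)$ random orderings. With probability at least $5/6$, all $n$ sample means are within $\epsilon/n$ of their expectations.

Compute each required value of $U$ as the most frequent answer in $O(\log(n/\epsilon))$ runs of Algorithm 1. Since $\delta\le1/8$, all these values are correct with probability at least $5/6$. The work per evaluation is polynomial in $n$ and $\log m$. □

### D. Recovery without Rounding

For population accuracy there is no grid to round to. We instead raise the order of extrapolation at each level.

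**Proposition 5.** *(Iterated Extrapolation): Let $\ell\ge0$, $k\ge768d\,4^\ell J$ and $|S|\le ke^{\ell/(1536d)}$. One can sample a pair $(Y,Z)$ with $|Y|\le k$ and $|Z|\le2^{J(4^\ell-1)}$ such that*
$$\big|\mathbb E[Z\,U(Y)]-U(S)\big|\le2^{-J}\qquad\text{for all }U\in\mathcal U(d,\infty).$$

*Proof.* We use induction on $\ell$. If $|S|\le k$, return $(S,1)$. This covers $\ell=0$.

Otherwise take $(Y_1,Z_1)$ from $\mathrm{Draw}(S,J)$. Apply the induction hypothesis to $Y_1$ with parameters $\ell-1$ and $4J$, obtaining $(Y,Z_2)$. Return $(Y,Z_1Z_2)$. The weight is at most $2^{3J}\,2^{4J(4^{\ell-1}-1)}=2^{J(4^\ell-1)}$. The error is at most
$$\tfrac2{15}2^{-J}+8^{J-1}2^{-4J}\le2^{-J}.\qquad\square$$

*Proof of Theorem 4(a).* Take $J=\lceil\log_2(8n/\epsilon)\rceil$ and $\ell=\lceil1536d\ln(n/k)\rceil$. Since $n/k\ge2$, we have $768d\,4^\ell=(n/k)^{O(d)}$. For a sufficiently large $C$, Proposition 5 therefore applies to every $S\subseteq D$.

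Replace each utility in (1) by $Z$ times a noisy evaluation of $Y$. This estimates $SV(i)$ with bias at most $\epsilon/(4n)$, by a variable of magnitude at most $2\cdot2^{J4^\ell}$. By Hoeffding's inequality, $(n/\epsilon)^{O(4^\ell)}$ samples make all $n$ sampling errors at most $\epsilon/(2n)$ with probability at least $2/3$. □

**Discussion.** Stability must hold record by record. For even $n$, the utility $U(S)=\max\{0,|S|/n-1/2\}$ is an accuracy on $n$ records and satisfies $\sum_{i\in S}|U(S)-U(S-i)|\le1$. Yet it vanishes on all prompts of size at most $n/2$.

The factor $\log m$ is the cost of seeing only aggregate accuracy. If chosen records can be evaluated separately, Algorithm 1 applies to each record with $m=1$, and the exponent drops to $O(d)$. That special case is essentially the recursion of [3].

## IV. Lower Bounds

All records in this section are support rules, their negations, or constants. They are therefore $d$-stable. All evaluations are exact.

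**Proposition 6.** *(Hiding): Suppose a class contains a constant utility $\alpha$ and a random utility $U$ that always satisfies $U(D)-U(\emptyset)>2\epsilon$. Suppose also that $\Pr[U(S)\ne\alpha]\le\beta$ for each fixed $S$ with $|S|\le k$. Then every algorithm for Problem 1 has $B\beta\ge1/3$. In particular, none exists if $\beta=0$.*

*Proof.* Run the algorithm on $\alpha$ and on $U$ with the same random bits. The first run is independent of $U$, so the runs differ with probability at most $B\beta$. The two Shapley vectors are more than $2\epsilon$ apart in $\ell_1$, because their coordinate sums are. The runs must therefore differ whenever both succeed, which has probability at least $1/3$. □

### A. Hiding a Coalition of Size $d\log m$

**Proposition 7.** *(Cancellation): Let $r\ge1$ and $2^r\le m$. There are $\alpha\in\{0,\frac1m,\dots,1\}$ and $\gamma\ge2^{-r-1}$ such that, for all disjoint $T,T'\subseteq D$ with $|T|\le dr$, the class $\mathcal U(d,m)$ contains*
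$$U(S)=\alpha+\gamma\cdot\mathbf 1[T\subseteq S\text{ and }S\cap T'=\emptyset].$$

*Proof.* Partition $T$ into blocks $T_1,\dots,T_r$ of size at most $d$, allowing empty blocks. For $I\subseteq\{1,\dots,r\}$, let
$$v_I(S)=\mathbf 1[S\cap T'=\emptyset]\prod_{b\in I}\mathbf 1[T_b\not\subseteq S].$$
This is the negation of a support rule. Use the record $v_I$ for even $|I|$ and $1-v_I$ for odd $|I|$. These $2^r$ records sum to
$$2^{r-1}+\sum_I(-1)^{|I|}v_I(S)=2^{r-1}+\mathbf 1[S\cap T'=\emptyset]\prod_{b=1}^r\mathbf 1[T_b\subseteq S].$$
Repeat each record $\lfloor m/2^r\rfloor$ times and fill the remaining places with the constant 0. Then $\gamma=\lfloor m/2^r\rfloor/m\ge2^{-r-1}$. □

In the next two proofs, $r=\lfloor\frac12\log_2m\rfloor$, so that $\gamma\ge1/(2\sqrt m)>2\epsilon$. The set $T$ is uniformly random of size $s$.

*Proof of Theorem 2(c).* Take $T'=\emptyset$. A fixed set of size at most $k$ contains $T$ with probability at most $(k/n)^s$, and with probability 0 if $k<s$. Apply Proposition 6. □

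*Proof of Theorem 3(b).* Take $T'=D\setminus T$. The utility equals $\alpha$ except at $T$, which is the only acceptable answer. The algorithm can succeed only if $T$ is evaluated or returned in its run on the constant $\alpha$. Hence $(B+1)/\binom ns\ge2/3$.

The last statement of the theorem follows from $\kappa/4\le s\le\kappa$ and $\binom ns\ge(n/s)^s$. □

### B. Constant Error with $m$ Records

*Proof of Theorem 2(d).* Let $r\ge2$. Following Špalek [8], use the $r+2$ nodes $\mathcal X=\{0,2\}\cup\{1,4,\dots,r^2\}$. Let $\rho_x$ be proportional to $1/\prod_{y\in\mathcal X,\,y\ne x}(x-y)$, with $\rho_0=1$. These are divided-difference weights, so $\sum_x\rho_xp(x)=0$ for every polynomial $p$ of degree at most $r$. Direct calculation gives
$$|\rho_{t^2}|=\frac{4\,(r!)^2}{|t^2-2|\,(r-t)!\,(r+t)!}\le\frac4{|t^2-2|}\quad(1\le t\le r),\qquad|\rho_2|=\prod_{t=2}^r\Big(1+\frac2{t^2-2}\Big).$$
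Since $\sum_{t\ge2}1/(t^2-2)\le1$, we get $\sum_{x\ne0}|\rho_x|\le8+e^2<16$. With $L=(2r)!\prod_{t=1}^r|t^2-2|$, every $L\rho_x$ is an integer.

Choose a prime $q\in[32r^2,64r^2]$. Choose $q$ disjoint blocks of $d$ examples uniformly at random, indexed by $\mathbb F_q$. For a node $x$ and a polynomial $\pi$ over $\mathbb F_q$ of degree less than $r$, call block $b$ *relevant* if $\pi(b)\in\{0,\dots,32x-1\}$. Let $v_{x,\pi}(S)$ indicate that $S$ contains no relevant block in full.

Take $L|\rho_x|$ copies of $v_{x,\pi}$ if $\rho_x>0$, and of $1-v_{x,\pi}$ otherwise. This gives
$$m'=q^rL\sum_x|\rho_x|=e^{O(r\log r)}$$
records. Their average is a constant plus
$$\frac{\sum_x\rho_x\,\mathbb E_\pi v_{x,\pi}(S)}{\sum_x|\rho_x|}.\tag{3}$$

The values of a uniformly random $\pi$ are $r$-wise independent. If $S$ contains $j\le r$ full blocks, then $\mathbb E_\pi v_{x,\pi}(S)=(1-32x/q)^j$, and (3) vanishes.

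For $S=D$, the expectation is 1 when $x=0$. For $x\ne0$, the number of relevant blocks has mean $32x$, and its variance is at most its mean. By Chebyshev's inequality the expectation is at most $1/32$. Hence (3) is at least $(1-16/32)/17=1/34$ at $D$.

Take $r=\lfloor c\log m/\log\log m\rfloor$, with $c$ small enough that $m'\le m$. The hypothesis on $n$ leaves room for the blocks. Repeat each record $\lfloor m/m'\rfloor$ times and pad with constants. The resulting utility has $U(D)-U(\emptyset)\ge1/68>2\epsilon$.

A fixed set of size at most $k$ contains at least $r$ full blocks with probability at most $q^r(k/n)^{dr}\le m(k/n)^{dr}$. This probability is 0 if $k<dr$. Apply Proposition 6. □

### C. Population Accuracy

**Proposition 8.** *(A Late Jump): Let $N\ge d$, $s\ge2$ and $s^{d+1}\le N^d$. For every $T\subseteq D$ of size $N$, there is $U\in\mathcal U(d,\infty)$ such that $U(S)=\frac12$ whenever $|S\cap T|\le s$, and $U(D)\ge\frac12+\frac1{216}$.*

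*Proof.* Let $\mu_j=\binom jd/\binom Nd$. For $j\le s$ we have $\mu_j\le(s/N)^d\le1/s$. In particular, these numbers are at most $1/2$, and $\sum_{j=d}^s\mu_j\le1$. Define
$$F(z)=\frac{z^2}{(1+z)^3}\prod_{j=d}^s\frac{z-\mu_j}{z+\mu_j}.$$
Then $F(\mu_j)=0$ for all $0\le j\le s$. Since $(1-\mu)/(1+\mu)\ge9^{-\mu}$ on $[0,\frac12]$, we also have $F(1)\ge1/72$.

The function $F$ is rational, vanishes at infinity, and has only negative real poles. Hence $F(z)=\int_0^\infty f(x)e^{-zx}dx$ for a real, exponentially decaying $f$.

At $z=iy$, the product has modulus 1, and its derivative has modulus at most $\sum_j2\mu_j/(y^2+\mu_j^2)\le2/y^2$. The derivative of $z^2/(1+z)^3$ has modulus at most $2/(1+y^2)$. Therefore
$$|F(iy)|\le(1+y^2)^{-1/2},\qquad|F'(iy)|\le\frac4{1+y^2}.$$
Plancherel's theorem gives $\int f^2\le\frac12$ and $\int x^2f^2\le4$. By Cauchy–Schwarz with the weight $1+x^2$,
$$\|f\|_1\le\sqrt{\tfrac\pi2\cdot\tfrac92}<3.$$

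Draw a record as follows. Sample $x$ with density $|f|/\|f\|_1$. Put each $d$-subset of $T$ into a family $\mathcal H$ independently with probability $1-e^{-x/\binom Nd}$. If $f(x)>0$, the record is correct exactly when $S$ contains no member of $\mathcal H$. Otherwise it is correct exactly when $S$ contains a member.

Given $x$, the set $S$ contains no member with probability $e^{-x\mu_{|S\cap T|}}$. Since $\int f=F(0)=0$, the expected outcome is
$$U(S)=\frac12+\frac{F(\mu_{|S\cap T|})}{\|f\|_1}.$$
Both claims follow, as $\mu_N=1$. □

*Proof of Theorem 4(b).* Note that $1/216>2\epsilon$. If $2\le k\le n^{d/(d+1)}$, use Proposition 8 with $T=D$ and $s=k$. Proposition 6 then applies with $\beta=0$.

In the second case let $q=\lfloor n/(8k)\rfloor\ge2$, $s=q^d$ and $N=q^{d+1}$. Then $s^{d+1}=N^d$, and $N\le n$ because $k>n^{d/(d+1)}$. Choose $T$ uniformly at random among the sets of size $N$. For a fixed $S$ of size at most $k$,
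$$\Pr[|S\cap T|\ge s]\le\binom Ns\Big(\frac kn\Big)^s\le\Big(\frac{eqk}n\Big)^s\le e^{-s}.$$
Proposition 6 gives $B\ge e^s/3$.

For the last statement of the theorem, part (a) applies with $k=\lceil n^{1-1/(4Cd)}\rceil$ once $n$ is large. □

## V. Related Work

Three areas bear directly on these results.

**Shapley value and example selection.** Truncated sampling [9] and Beta Shapley [10] reduce the role of large coalitions, and CSV [1] removes them. Efficient exact valuation is possible for nearest-neighbor utilities when the neighbor orders are known [11]. Our algorithms see only accuracies. Guarantees for selecting the top-scoring examples are known for transformed additive utilities [12] and for submodular utilities of bounded curvature; Tian et al. [13] review both. Theorem 3 concerns a class with neither structure, and its lower bound applies to every selection method.

**Approximate inclusion–exclusion.** Linial and Nisan [4] showed that intersections of about $\sqrt n$ sets approximately determine a union of $n$ sets. Kahn, Linial and Samorodnitsky [5] sharpened the error and also studied exact determination from intersections of logarithmic order. Sherstov [6] treated symmetric predicates. Theorem 4 covers arbitrary stable rules, with an exponent that is sharp only up to the constant multiplying $1/d$.

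The exponent $d/(d+1)$ also appears in Sherstov's upper bound on the approximate degree of a given width-$d$ DNF [14]. Trade-offs between the degree and weight of approximating polynomials [15] are analogues of our trade-offs between cap and budget. The product in Proposition 8 is the classical Blaschke construction from Müntz approximation [16].

**Sensitivity of Boolean functions.** The closest work is that of Gopalan, Nisan, Servedio, Talwar and Wigderson [3]. They recover one Boolean function of sensitivity $s$ from a Hamming ball of radius $2s$, and they compute it by recursive majority over random subsets. Algorithm 1 takes its recursive form from them, and Proposition 1 is a version of their downward noise stability. Replacing the majority by Richardson extrapolation, which Theorem 1 justifies, reduces the exponent from $dm$ to $d\log m$.

Proposition 2 is in the spirit of the bounds of Kenyon and Kutin on small sensitive blocks [17]. Huang's theorem [18] bounds the degree when both additions and deletions have low sensitivity. No degree bound holds under our one-sided assumption.

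Theorem 1 also has a Fourier consequence. For a uniformly random $S$ we have $|\hat u(X)|=|\mathbb E[\mathbf 1[X\subseteq S]\,\Delta_Xu(S)]|$, so every $d$-stable Boolean function satisfies
$$\sum_{|X|=j}|\hat u(X)|\le(24d)^j.$$
Bounds of this form were known for DNFs [19] and for two-sided sensitivity [20], [21]. To our knowledge, the one-sided bound and its pointwise form in Theorem 1 are new.

## VI. Conclusion

For learners with at most $d$ pivotal examples per record in every prompt, prompts of size $O(d\log m)$ contain all the information in an accuracy on $m$ records. At error of order $m^{-1/2}$, we found the budgets for valuation and selection up to constants in the exponent and polynomial factors. For population accuracy and fixed $d$, the required cap is polynomial in $n$ but remains sublinear. We have not determined whether its exact exponent is $d/(d+1)$, or how far the results extend when stability holds only for most prompts.
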